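\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\diag}{\operatorname{diag}}
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hfill$\Box$\par\medskip}

\title{A Sharpness Analysis of the Spectral Radius Condition for the
Weighted Least Squares Augmented System with Independently Perturbed Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the augmented system of a real $m\times n$
weighted least squares problem of full column rank. The two copies of
the data matrix are perturbed componentwise and independently, and the
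weight matrix is exact. A spectral radius condition, used by Diao, Liang
and Qiao, gives a perturbation size below which the system stays
nonsingular. We determine the largest factor by which this size can fall
short of the true radius of nonsingularity. The known results for square
matrices bound the factor by $m+n$. We prove that for diagonal weights,
including ordinary least squares, its exact order is $n$, whatever the
number of rows. For general positive definite weights its order is
$n+(mn)^{1/4}$, up to a factor $O(\log^4(2n))$. The upper bounds hold for
arbitrary componentwise tolerances, and the lower bounds come from
explicit examples with relative perturbations.
\end{abstract}

\section{Introduction}\label{secIntro}

This paper asks how far the range of validity of the componentwise
perturbation analysis of weighted least squares can be extended.

Let $A\in\R^{m\times n}$ have rank $n$ and let $W\in\R^{m\times m}$ be
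symmetric positive definite. The minimizer $x$ of
$\|Ax-b\|_W^2=(Ax-b)^{\T}W(Ax-b)$ and the weighted residual $d=W(b-Ax)$
satisfy the augmented system
\[
G\begin{bmatrix}d\\x\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix},
\qquad G=\begin{bmatrix}W^{-1}&A\\A^{\T}&0\end{bmatrix}.
\]
With $H=(A^{\T}WA)^{-1}$, $X=HA^{\T}W$ and $Q=W-WAX$, we have
\begin{equation}\label{eqnInv}
G^{-1}=\begin{bmatrix}Q&X^{\T}\\X&-H\end{bmatrix}
=\begin{bmatrix}W&0\\0&0\end{bmatrix}
-\begin{bmatrix}WA\\-I_n\end{bmatrix}H
\begin{bmatrix}WA\\-I_n\end{bmatrix}^{\T}.
\end{equation}
In regression, a diagonal $W$ corresponds to uncorrelated observations
and a full $W$ to correlated ones. In either case $m$ is often much
larger than $n$, so it matters how a bound depends on $m$.

Given an entrywise nonnegative matrix of tolerances
$E=[e_{ij}]\in\R^{m\times n}$, consider the perturbed matrices
\begin{equation}\label{eqnPert}
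\begin{bmatrix}W^{-1}&A+\Delta_1\\(A+\Delta_2)^{\T}&0\end{bmatrix},
\qquad |\Delta_1|\le\epsilon E,\quad|\Delta_2|\le\epsilon E.
\end{equation}
Here $\Delta_1$ and $\Delta_2$ are real, and absolute values and
inequalities are entrywise. Such a matrix is singular exactly when
$(A+\Delta_2)^{\T}W(A+\Delta_1)$ is. The \emph{radius of nonsingularity}
$\sigma$ is the infimum of those $\epsilon$ for which (\ref{eqnPert})
contains a singular matrix. We compare it with
\[
\kappa=\rho\left(|G^{-1}|\,\cE\right),\qquad
\cE=\begin{bmatrix}0&E\\E^{\T}&0\end{bmatrix},
\]
where $\rho$ is the spectral radius. This is the optimally scaled
Bauer--Skeel condition number of the augmented system.

Diao, Liang and Qiao \cite[Section 5]{DLQ17} bound the errors in $x$ and
$d$, for $E=|A|$, under the hypothesis $\epsilon<1/\kappa$. They state
their result for $\Delta_1=\Delta_2$, but the argument uses only the
entrywise bounds and covers all of (\ref{eqnPert}). Independent
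perturbations are also what the componentwise backward error analyses of
Arioli, Duff and de Rijk \cite{ADR89} and Bj\"orck \cite{Bjorck91}
produce. For these perturbations, no error bound can hold beyond
$\epsilon=\sigma$. Thus $\sigma\kappa$, which is at least $1$, is the
largest factor by which the hypothesis can be relaxed.

We review what is known about this product. For a nonsingular matrix of
order $N$, the relation between the componentwise distance to singularity
and the optimally scaled condition number was studied by Demmel
\cite{Demmel92}. Rump \cite{Rump99a} proved that their product is at most
$(3+2\sqrt2)N$ and can equal $N$. Recently, Zhang \cite{Zhang26} obtained
the sharp bound $N$ from Ball's plank theorem \cite{Ball91}. Applied to
$G$, this gives $\sigma\kappa\le m+n$, the best earlier bound that we
know of. If one insists on $\Delta_1=\Delta_2$, the radius becomes the
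distance from $A$ to rank deficiency. Rump \cite{Rump99b} showed that a
componentwise ill-conditioned least squares problem can be far from rank
deficiency, and in that model there is no bound in terms of $m$ and $n$
(see Section~\ref{secEx}).

Let $\Gamma(m,n)$ be the supremum of $\sigma\kappa$ over all $A$, $W$ and
$E$ as above with $\kappa>0$, and let $\Gamma_{\rm d}(m,n)$ be the
supremum when $W$ is diagonal. We prove that, for all $m\ge n\ge1$,
\begin{gather}
n\le\Gamma_{\rm d}(m,n)\le Cn,\label{eqnMain1}\\
\tfrac1{48}\left(n+(mn)^{1/4}\right)\le\Gamma(m,n)
\le C\left(n+(mn)^{1/4}\right)\log^4(2n).\label{eqnMain2}
\end{gather}
Both lower bounds hold already for $E=|A|$. So the number of observations
does not affect the order of the worst case for diagonal weights. For
general weights, apart from logarithms, it begins to do so at
$m\approx n^3$.

Throughout, $c$ and $C$ denote positive absolute constants whose values
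may change from place to place. Logarithms are natural, $D_v=\diag(v)$,
and $\preceq$ is the positive semidefinite order.

Section~\ref{secTech} collects the tools and reduces the upper bounds to
the choice of a single vector. Diagonal weights are treated in
Section~\ref{secDiag} and general weights in Section~\ref{secGen}.
The examples giving the lower bounds are in Section~\ref{secEx}.

\section{Duality and Scaling Techniques}\label{secTech}

We use two matrix norms.

\begin{definition}
For a real matrix $B=[b_{il}]$, let
\[
s(B)=\sum_{i,l}|b_{il}|,\qquad
\theta(B)=\max_{\|z\|_\infty\le1}\|Bz\|_1 .
\]
A norming vector for $B$ is a vector $f$ such that $\|f\|_1=\theta(B)$
and $|f^{\T}z|\le\|Bz\|_1$ for all $z$.
\end{definition}

By duality $\theta(B)=\theta(B^{\T})$. Hence $f=B^{\T}y$ is a norming
vector when $y$ attains $\theta(B^{\T})$. The next lemma lists the
published results that we need.

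\begin{lemma}\label{lemmaKnown}
\begin{enumerate}
\item[(a)] (Grothendieck; see \cite{Pisier12}.) For every $B$ there is a
probability vector $\mu$ such that
$\|Bz\|_1\le2\theta(B)(\sum_l\mu_lz_l^2)^{1/2}$ for all $z$.
\item[(b)] (Talagrand \cite{Talagrand90}.) If $R\subset\R^N$ is a subspace
of dimension at most $k$, there is a linear map $\Phi:R\to\R^{N'}$ with
$N'\le Ck\log(2k)$ and $\frac12\|f\|_1\le\|\Phi f\|_1\le\|f\|_1$ on $R$.
\item[(c)] (Khintchine; see \cite{Szarek76}.) For independent uniform
signs $\varepsilon_l$, we have
$\Ex|\sum_l\varepsilon_la_l|\ge\|a\|_2/\sqrt2$.
\item[(d)] (Gaussian concentration; see \cite{Ledoux01}.) If $g$ is a
standard Gaussian vector and $F$ is $L$-Lipschitz in the $2$-norm, then
$\Pr\{F(g)\le\Ex F(g)-t\}\le e^{-t^2/(2L^2)}$ for $t\ge0$.
\end{enumerate}
\end{lemma}

Part (d) also holds for the uniform distribution on $[-1,1]^N$, which is
the image of the Gaussian distribution under a coordinatewise
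contraction.

Singularity is detected by the argument of Oettli and Prager \cite{OP64}.

\begin{lemma}\label{lemmaOP}
The family (\ref{eqnPert}) contains a singular matrix if and only if
$|Gy|\le\epsilon\,\cE|y|$ for some $y\ne0$. In that case
$\epsilon\kappa\ge1$.
\end{lemma}

\begin{proof}
The family consists of all $G+\Delta G$ with $|\Delta G|\le\epsilon\cE$.
For fixed $y$, the entries of $\Delta G\,y$ range independently over the
intervals with endpoints $\pm\epsilon(\cE|y|)_i$. This proves the
equivalence. The inequality implies $|y|\le\epsilon|G^{-1}|\cE|y|$, so
$\epsilon\kappa\ge1$ by the Perron--Frobenius theory.
\end{proof}

The product $\sigma\kappa$ is unchanged when $E$ is multiplied by a
positive number. The symmetry of $G$ allows us to normalize the two block
rows differently.

\begin{lemma}\label{lemmaScale}
Let $\kappa>0$ and $\alpha,\beta>0$. After multiplying $E$ by a suitable
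positive number, we have $\kappa\le\sqrt{\alpha\beta}$, and there are
nonnegative $u\in\R^m$ and $v\in\R^n$ such that
\[
h:=\begin{bmatrix}Ev\\E^{\T}u\end{bmatrix}\ne0,\qquad
|G^{-1}|\,h=\begin{bmatrix}\alpha u\\\beta v\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
Put $M=|G^{-1}|\cE$ and $P=\diag(aI_m,a^{-1}I_n)$, where
$a=\sqrt{\beta/\alpha}$. Transposing and using $P\cE=\cE P^{-1}$, we get
\[
\rho(PM)=\rho(\cE|G^{-1}|P)=\rho(P\cE|G^{-1}|)
=\rho(\cE P^{-1}|G^{-1}|)=\rho(P^{-1}M).
\]
The matrix $M$ is the entrywise geometric mean of $PM$ and $P^{-1}M$.
As in \cite{Kingman61}, the Cauchy--Schwarz inequality gives
$(M^k)_{il}^2\le((PM)^k)_{il}\,((P^{-1}M)^k)_{il}$ for all $k$, and hence
$\kappa\le\rho(PM)$. Scale $E$ so that $\rho(PM)=\sqrt{\alpha\beta}$, and
let $u,v$ be the two blocks of a nonnegative Perron vector of $PM$.
\end{proof}

In the setting of this lemma, let $B=G^{-1}D_h$, with rows $b_i^{\T}$,
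and let
\[
B_j=\diag(e_{1j},\dots,e_{mj},0,\dots,0)\,B,\qquad j=1,\dots,n.
\]
Then
\begin{equation}\label{eqnSums}
\|b_{m+j}\|_1=\beta v_j,\qquad s(B_j)=\alpha h_{m+j}.
\end{equation}
For $z\in\R^{m+n}$, from now on we denote the two blocks of $y=Bz$ by $d$
and $x$. They satisfy
\begin{equation}\label{eqnTest}
Gy=D_hz,\qquad x_j=b_{m+j}^{\T}z,\qquad (E^{\T}|d|)_j=\|B_jz\|_1 .
\end{equation}
To apply Lemma~\ref{lemmaOP}, we therefore need to keep only $2n$
seminorms of $z$ large, rather than all $m+n$ entries of $y$.

\section{An Upper Bound for Diagonal Weights}\label{secDiag}

In this section, we first prove an inequality for several seminorms of
the form $\|B_jz\|_1$. When each $B_j$ has one nonzero row, it follows
from Ball's plank theorem. In general, applying that theorem to norming
vectors only gives $\theta(B_j)/k$, whereas we need $s(B_j)/k$. The proof
combines Bang's choice of signs \cite{Bang51}, a change of density in the
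manner of Lewis \cite{Lewis78} and Ball \cite{Ball91}, and a random shift.

\begin{lemma}\label{lemmaLowRank}
Let $B\in\R^{N\times N}$ be the sum of a diagonal matrix and a matrix of
rank at most $k$. Let $B_1,\dots,B_k$ be obtained by multiplying $B$ on
the left by diagonal matrices. Then some $z\in[-1,1]^N$ satisfies
\[
\|B_jz\|_1\ge\frac ck\,s(B_j),\qquad j=1,\dots,k.
\]
\end{lemma}

\begin{proof}
Discard the zero matrices; we may assume that some matrix remains.
Normalize $s(B_j)=1$. Call $j$ \emph{concentrated} if
$\theta(B_j)\ge10^{-5}$ and \emph{spread} otherwise. For concentrated
$j$, let $f_j$ be a norming vector for $B_j$.

\emph{Step 1: the structure of the spread matrices.}
Averaging $\|B_jz\|_1$ over sign vectors shows that the absolute diagonal
entries of $B_j$ sum to at most $\theta(B_j)$. So, for spread $j$ and a
uniformly random set $I\subset\{1,\dots,N\}$, the submatrix $B_j(I,I^c)$
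has $\Ex\,s(B_j(I,I^c))\ge1/8$. It follows that $s(B_j(I,I^c))\ge1/16$
with probability at least $1/16$. By independent trials, there is a
family of at most $T=\lceil16\log(2k)\rceil$ sets that contains such an
$I$ for every spread $j$.

Let $R_I$ be the row space of the low rank term of $B$, with the
coordinates in $I$ replaced by zeros. Fix a spread $j$ and its set $I$.
For $i\in I$, let $a_i^{\T}$ be row $i$ of $B_j$, and obtain $c_i$ from
$a_i$ by replacing the coordinates in $I$ by zeros. Then $c_i\in R_I$ and
$\sum_{i\in I}\|c_i\|_1\ge1/16$. On the indices with $c_i\ne0$, let $\mu$
be the probability measure proportional to $\|c_i\|_1$, and put
$\hat c_i=c_i/\|c_i\|_1$. We claim that, for every subspace $U$ with
$\dim U\le2$,
\begin{equation}\label{eqnSpread}
\mu\{i:\operatorname{dist}_1(\hat c_i,U)>1/4\}\ge1/2,
\end{equation}
where the distance is in the $1$-norm.

Suppose not. The ball of radius $5/4$ in $U$ is covered by $21^2$ balls
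of radius $1/8$. Hence there is a set of indices of measure at least
$1/882$ on which the $\hat c_i$ have mutual distances at most $3/4$. Take
$i_0$ in this set and $z=\operatorname{sign}(c_{i_0})$, with
$\operatorname{sign}(0)=0$. Then $a_i^{\T}z=c_i^{\T}z\ge\|c_i\|_1/4$ on
the set. So $\theta(B_j)\ge1/(4\cdot882\cdot16)>10^{-5}$, a contradiction.

\emph{Step 2: an inner product.}
Let $R$ be the span of the vectors $f_j$ and of the spaces $R_I$ in our
family. Its dimension satisfies $1\le r\le k(T+1)$. Let the rows of $F$
be a basis of $R$. For a positive probability vector $w$, put
$\langle z,z'\rangle=\sum_lw_lz_lz_l'$, with norm $\|\cdot\|$. Then
\begin{equation}\label{eqnRiesz}
f^{\T}z=\langle D_w^{-1}f,z\rangle,\qquad\|D_w^{-1}f\|\ge\|f\|_1 .
\end{equation}
Choose $w$ to minimize
\[
\frac1k\sum_{j\ \rm concentrated}\log(f_j^{\T}D_w^{-1}f_j)
+\frac1r\log\det(FD_w^{-1}F^{\T})-\frac1N\sum_l\log w_l .
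\]
A minimizer exists, since the first two terms are bounded below and the
last tends to infinity at the boundary of the simplex. Let
$t_j=D_w^{-1}f_j/\|D_w^{-1}f_j\|$, and let $u_1,\dots,u_r$ be an
orthonormal basis of $V=D_w^{-1}R$. The Lagrange condition says that
\[
\frac1k\sum_jt_{jl}^2+\frac1r\sum_{i=1}^ru_{il}^2+\frac1{Nw_l}
\]
does not depend on $l$. Multiplying by $w_l$ and summing shows that its
value is at most $3$. Consequently
\begin{equation}\label{eqnLewis}
\frac1k\sum_j|t_{jl}|\le\sqrt3,\qquad\sum_{i=1}^ru_{il}^2\le3r
\qquad\hbox{for all }l.
\end{equation}

\emph{Step 3: the choice of signs.}
For $g\in V$, choose $y(g)=k^{-1}\sum_j\varepsilon_jt_j$, with
$\varepsilon_j=\pm1$, to maximize $\|g+y(g)\|$, breaking ties in a fixed
order. Put $z(g)=g+y(g)\in V$. Reversing one sign does not increase the
norm, so $|\langle t_j,z(g)\rangle|\ge1/k$. By (\ref{eqnRiesz}),
\begin{equation}\label{eqnBang}
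\|B_jz(g)\|_1\ge|f_j^{\T}z(g)|\ge10^{-5}/k
\qquad\hbox{for concentrated }j.
\end{equation}
Adding the inequalities $\|g+y(g)\|^2\ge\|g+y(g')\|^2$ and
$\|g'+y(g')\|^2\ge\|g'+y(g)\|^2$ gives
$\langle y(g)-y(g'),g-g'\rangle\ge0$, that is,
\[
\langle z(g)-z(g'),g-g'\rangle\ge\|g-g'\|^2 .
\]
Let $U\subset V$ have dimension $3$ and orthogonal projector $\Pi_U$. The
last inequality shows that, on each translate of $U$, the map
$g\mapsto\Pi_Uz(g)$ does not decrease distances. The preimage of a set
therefore has no larger volume than the set.

Now let $g=\nu\sum_i\gamma_iu_i$, where $\nu>0$ and the $\gamma_i$ are
independent standard normal variables, and write $z=z(g)$. Conditioning
on the component of $g$ orthogonal to $U$, we obtain, for Borel sets
$\Omega\subset U$,
\begin{equation}\label{eqnDensity}
\Pr\{\Pi_Uz\in\Omega\}\le\nu^{-3}\operatorname{vol}(\Omega).
\end{equation}

\emph{Step 4: a lower bound for the spread matrices.}
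Fix a spread $j$ and use the notation of Step~1. Call a triple of indices
\emph{admissible} if each of its three vectors $\hat c_i$ is at $1$-norm
distance more than $1/4$ from the span of the preceding ones. Put
$p_i=\Pi_VD_w^{-1}a_i/\|c_i\|_1$. Since $z\in V$, we have
$a_i^{\T}z=\|c_i\|_1\langle p_i,z\rangle$. Since $a_i-c_i$ is supported
in $I$, the orthogonal projection of $p_i$ onto $D_w^{-1}R_I\subset V$ is
$D_w^{-1}\hat c_i$. By (\ref{eqnRiesz}), each $p_i$ of an admissible
triple is thus at $\|\cdot\|$-distance more than $1/4$ from the span of
the preceding ones. Applying (\ref{eqnDensity}) to the span of the three
vectors gives, for $\tau>0$,
\[
\Pr\{|a_i^{\T}z|\le\tau\|c_i\|_1\hbox{ for all three indices}\}
\le(8\tau/\nu)^3 .
\]
If $\|B_jz\|_1\le\tau/64$, the set $\{i:|a_i^{\T}z|\le\tau\|c_i\|_1\}$
has measure at least $3/4$. Using (\ref{eqnSpread}) three times, we see
that the admissible triples in this set have product measure at least
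$4^{-3}$. By Fubini's theorem,
\[
\Pr\{\|B_jz\|_1\le\tau/64\}\le(32\tau/\nu)^3 .
\]
Take $\nu=\eta k^{-2/3}$, with $0<\eta\le1/25$, and
$\tau=\nu/(64k^{1/3})$. The last bound is then $1/(8k)$. Together with
(\ref{eqnBang}), this shows that with probability at least $7/8$,
\begin{equation}\label{eqnAll}
\|B_jz\|_1\ge\frac{\eta}{4096\,k}\qquad\hbox{for all }j.
\end{equation}

\emph{Step 5: truncation.}
Write $g=\bar g+e$, where $\bar g$ is $g$ with its entries truncated to
$[-1,1]$. By (\ref{eqnLewis}), $g_l$ is a centered normal variable of
variance at most $3r\nu^2\le C\eta^2k^{-1/3}\log(2k)$. Since
$|e_l|\le g_l^{16}$, we get
\[
\Ex\sum_j\|B_je\|_1\le k\max_l\Ex|e_l|
\le C\eta^{16}k^{-5/3}\log^8(2k)\le C\eta^{16}/k .
\]
Fix $\eta$ to be a sufficiently small absolute constant. Then
$\sum_j\|B_je\|_1\le\eta/(8192k)$ with probability at least $1/2$. Choose
$g$ for which both this and (\ref{eqnAll}) hold. By (\ref{eqnLewis}),
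$\|z-e\|_\infty\le1+\sqrt3$. Hence $(z-e)/3$ is the required vector.
\end{proof}

With this lemma we can treat diagonal weights and, at no extra cost,
their low rank modifications.

\begin{theorem}\label{thmDiag}
Let the positive definite matrix $W$ be the sum of a diagonal matrix and
a matrix of rank $p\ge0$. For every $A\in\R^{m\times n}$ of rank $n$ and
every $E\ge0$ with $\kappa>0$, the radius of nonsingularity of
(\ref{eqnPert}) satisfies
\[
\frac1\kappa\le\sigma\le\frac{C(n+p)}{\kappa}.
\]
\end{theorem}

\begin{proof}
The lower bound is in Lemma~\ref{lemmaOP}. Put $k=2n+p$ and use
Lemma~\ref{lemmaScale} with $\alpha=\beta=k$. By (\ref{eqnInv}), the
matrix $B=G^{-1}D_h$ is diagonal plus rank at most $n+p$. Apply
Lemma~\ref{lemmaLowRank} to the list consisting of $B_1,\dots,B_n$, the
$n$ matrices that retain a single row $b_{m+j}^{\T}$ of $B$, and $p$ zero
matrices. By (\ref{eqnSums}) and (\ref{eqnTest}), the resulting $y=Bz$
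has $|x|\ge cv$ and $E^{\T}|d|\ge cE^{\T}u$. Therefore
\[
\cE|y|\ge ch\ge c|Gy|,
\]
and $y\ne0$ because $h\ne0$. Lemma~\ref{lemmaOP} gives $\sigma\le1/c$,
while $\kappa\le k$.
\end{proof}

\section{An Upper Bound for General Weights}\label{secGen}

For a general $W$, the block $Q$ has no low rank structure. A random
choice of $z$ then loses a factor of order $\sqrt m$ in $d$, and keeping
every $x_j$ away from zero loses a factor $n$. In view of
Lemma~\ref{lemmaScale}, these two losses would lead to $n^{1/2}m^{1/4}$.
To reach $(mn)^{1/4}$, we show that most of the $|x_j|$ can be made much
larger than the level that is guaranteed for all of them.

For nonzero $f_1,\dots,f_k\in\R^N$, not necessarily distinct, and for $z$
with all $f_j^{\T}z\ne0$, define
\[
\omega_l(z)=\Bigl(\sum_{j=1}^k\frac{f_{jl}^2}{(f_j^{\T}z)^2}\Bigr)^{1/2},
\qquad l=1,\dots,N.
\]
The following lemma is an analogue for the cube, with a logarithmic loss,
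of the strong polarization problem for the Euclidean ball (see
\cite{Ambrus09}). Products of linear forms have been used for plank
problems before, for example in \cite{OM19}.

\begin{lemma}\label{lemmaPolar}
There is $z\in[-1,1]^N$ with all $f_j^{\T}z\ne0$ and
\[
\Bigl(\sum_{j=1}^k\frac{\|f_j\|_1^2}{(f_j^{\T}z)^2}\Bigr)^{1/2}
\le\sum_{l=1}^N\omega_l(z)\le Ck\log^3(2k).
\]
\end{lemma}

\begin{proof}
The first inequality is the triangle inequality in $\R^k$. We prove the
second.

\emph{Step 1: reducing $N$.}
Apply Lemma~\ref{lemmaKnown}(b) to the span $R$ of the $f_j$, and suppose
that $z'$ works for the vectors $\Phi f_j$. By the Hahn--Banach theorem,
there is $z\in[-1,1]^N$ with $f^{\T}z=(\Phi f)^{\T}z'$ on $R$. For
independent standard normal $\gamma_j$,
\[
\sum_l\omega_l(z)=\sqrt{\pi/2}\;
\Ex\Bigl\|\sum_j\frac{\gamma_jf_j}{f_j^{\T}z}\Bigr\|_1 .
\]
So passing from $z'$ to $z$ at most doubles the sum. We may thus assume
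$N\le Ck\log(2k)$. Let $q$ be the least even integer with
$q\ge\log(2k+N)$, so that $2\le q\le C\log(2k)$.

\emph{Step 2: a bound for derivatives.}
Let $\phi_i(t)=P_i(t)e^{-t^q/2}$, $i\ge0$, be orthonormal in $L^2(\R)$,
where $P_i$ is a real polynomial of degree $i$. The polynomial
$tP_i'-iP_i$ has degree less than $i$. Hence $\int(t\phi_i^2)'\,dt=0$
gives
\[
q\int t^q\phi_i^2\,dt=2i+1.
\]
The matrix $Z_{ji}=\int\phi_j\phi_i'\,dt$ is skew-symmetric, and
$\phi_i'$ lies in the span of $\phi_0,\dots,\phi_{i+q-1}$. So $Z_{ji}=0$
for $|i-j|\ge q$. For $j>i$, we have
$Z_{ji}=-\frac q2\int t^{q-1}\phi_i\phi_j\,dt$. From
$|t|^{q-1}\le1+t^q$ and the Cauchy--Schwarz inequality,
\[
|Z_{ji}|\le\tfrac12\sqrt{(q+2i+1)(q+2j+1)}\le i+2q
\qquad\hbox{whenever }|i-j|<q.
\]
Each row and column of $Z$ has fewer than $2q$ nonzero entries. Thus, for
$\varphi=\sum_{i=0}^ka_i\phi_i$ with real coefficients,
\[
\|\varphi'\|_{L^2}\le\|Ka\|_2,\qquad K=2q\diag(i+2q)_{i=0}^k .
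\]
Define a real positive semidefinite matrix $S$ by
$a^{\T}Sa=\int|\xi|\,|\hat\varphi(\xi)|^2d\xi$, using the unitary Fourier
transform. The Cauchy--Schwarz inequality and Plancherel's theorem give
$\tilde a^{\T}Sa\le\|\tilde a\|_2\|\varphi'\|_{L^2}$ for all $\tilde a$.
Therefore $S^2\preceq K^2$. Since the matrix square root is monotone,
$S\preceq K$. Using Plancherel's theorem again,
\begin{equation}\label{eqnHalf}
\iint_{\R^2}\frac{(\varphi(t+u)-\varphi(t))^2}{u^2}\,du\,dt
=2\pi a^{\T}Sa\le4\pi q\sum_{i=0}^k(i+2q)a_i^2 .
\end{equation}

\emph{Step 3: real zeros.}
Suppose that the polynomial factor of $\varphi$ is nonconstant and has
only real zeros $t_j$, listed with multiplicity. For $t$ not a zero, put
$\omega=\omega(t)=(\sum_j(t-t_j)^{-2})^{1/2}$. If $0<u\le1/\omega$, the
convexity of $t^q$ gives
\[
0\le\frac{\varphi(t+u)\varphi(t-u)}{\varphi(t)^2}
\le\prod_j\Bigl(1-\frac{u^2}{(t-t_j)^2}\Bigr)\le e^{-u^2\omega^2}.
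\]
Hence, for $1/(2\omega)\le u\le1/\omega$, one of $|\varphi(t\pm u)|$ is
at most $e^{-1/8}|\varphi(t)|$. The inner integral in (\ref{eqnHalf}) is
therefore at least $(1-e^{-1/8})^2\omega(t)\varphi(t)^2$, and
\begin{equation}\label{eqnLine}
\int\omega(t)\varphi(t)^2\,dt\le Cq\sum_{i=0}^k(i+2q)a_i^2 .
\end{equation}
This also holds for a constant polynomial factor, with $\omega=0$.

\emph{Step 4: a random point.}
Let $z$ have probability density $\psi^2$, where $\psi$ is a constant
multiple of
\[
\prod_{j=1}^k(f_j^{\T}z)\,\exp\Bigl(-\frac12\sum_{l=1}^Nz_l^q\Bigr).
\]
We can expand $\psi=\sum_\iota a_\iota\prod_l\phi_{\iota_l}(z_l)$ over
multi-indices with $\sum_l\iota_l\le k$, and $\sum_\iota a_\iota^2=1$.
On almost every line in the $l$th coordinate direction, the polynomial
factor of $\psi$ is nonzero, has only real zeros, and has
$\omega=\omega_l$. Integrating (\ref{eqnLine}) over the other coordinates
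and summing over $l$, we obtain
\[
\Ex\sum_l\omega_l(z)\le Cq\sum_\iota a_\iota^2\sum_l(\iota_l+2q)
\le Cq(k+2qN)\le Ck\log^3(2k).
\]
By homogeneity of the polynomial factor and integration by parts,
$\Ex\sum_lz_l^q=(2k+N)/q\le e^q/2$. Markov's inequality now provides a
point at which both sums are at most four times their means. At this
point $\|z\|_\infty\le\sqrt2\,e<4$, so $z/4$ has the required properties.
\end{proof}

Next, we show that independent noise keeps $\|Bz\|_1$ large with high
probability when $\theta(B)$ is small compared with $s(B)$.

\begin{lemma}\label{lemmaNoise}
Let $\zeta_l$ be independent and uniform on $[-\delta_l,\delta_l]$, where
$\delta_l>0$ and $(\sum_l\delta_l^{-2})^{1/2}\le\Lambda$. For every
matrix $B\ne0$ and every vector $z^0$,
\[
\Pr\Bigl\{\|B(z^0+\zeta)\|_1\le\frac{s(B)}{12\Lambda}\Bigr\}
\le\exp\Bigl(-\frac{s(B)^2}{1152\,\theta(B)^2}\Bigr).
\]
\end{lemma}

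\begin{proof}
Take $\mu$ from Lemma~\ref{lemmaKnown}(a). Divide $[-\delta_l,\delta_l]$
into $\max(1,\lceil\delta_l\Lambda\sqrt{\mu_l}\rceil)$ equal intervals,
and let $\eta_l$ be their half-length. Then
\[
\eta_l\sqrt{\mu_l}\le\Lambda^{-1},\qquad
\eta_l^{-1}\le\delta_l^{-1}+\Lambda\sqrt{\mu_l},\qquad
\Bigl(\sum_l\eta_l^{-2}\Bigr)^{1/2}\le2\Lambda .
\]
Condition on the intervals containing the $\zeta_l$. Then
$z^0+\zeta=z^1+D_\eta\xi$, where $z^1$ is fixed and $\xi$ is uniform on
the cube. The function $F(\xi)=\|B(z^1+D_\eta\xi)\|_1$ has Lipschitz
constant at most $2\theta(B)/\Lambda$. Let $b_i^{\T}$ be the rows of $B$.
By symmetry, Jensen's inequality with $\Ex|\xi_l|=1/2$, and
Lemma~\ref{lemmaKnown}(c),
\[
\Ex F\ge\Ex\|BD_\eta\xi\|_1\ge\frac1{2\sqrt2}\sum_i\|D_\eta b_i\|_2
\ge\frac{s(B)}{4\sqrt2\,\Lambda}\ge\frac{s(B)}{6\Lambda}.
\]
Apply Lemma~\ref{lemmaKnown}(d) with $t=s(B)/(12\Lambda)$ and average
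over the intervals.
\end{proof}

Combining the two lemmas gives the bound for general weights.

\begin{theorem}\label{thmGen}
For every $A\in\R^{m\times n}$ of rank $n$, every symmetric positive
definite $W$ and every $E\ge0$ with $\kappa>0$, the radius of
nonsingularity of (\ref{eqnPert}) satisfies
\[
1\le\sigma\kappa\le
C\left(n\log^{13/4}(2n)+(mn)^{1/4}\log^{3/2}(2n)\right).
\]
\end{theorem}

\begin{proof}
Let $\beta=Cn\log^3(2n)$, with $C$ so large that $\beta\ge n$ and $\beta$
is at least the bound of Lemma~\ref{lemmaPolar} for all $k\le3n$. Put
\[
\alpha=\beta\sqrt{\log(4n)}+\sqrt{m/n}
\]
and apply Lemma~\ref{lemmaScale}. Since $\sqrt{\alpha\beta}$ obeys the
asserted upper bound, it suffices to show that $\sigma\le136$. Columns of
$B$ with $h_l=0$ vanish. We set $z_l=0$ for them, and below $l$ ranges
only over indices with $h_l>0$.

\emph{Step 1: a first point.}
Put $\lambda_j=\sum_{l\le m}e_{lj}v_j/h_l$, so that
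$\sum_j\lambda_j\le m$. Form a list $\mathcal F$ containing
$1+\lfloor n\lambda_j/m\rfloor$ copies of $b_{m+j}$ for each $j$ with
$v_j>0$, and a norming vector for each nonzero $B_j$. This is a nonempty
list of at most $3n$ nonzero vectors. Lemma~\ref{lemmaPolar} gives $z^0$
with $\|z^0\|_\infty\le1$ and numbers $\omega_l=\omega_l(z^0)$ such that
\begin{equation}\label{eqnFirst}
\sum_l\omega_l\le\beta,\qquad
\sum_{f\in\mathcal F}\frac{\|f\|_1^2}{(f^{\T}z^0)^2}\le\beta^2 .
\end{equation}
Let $x_j^0=b_{m+j}^{\T}z^0$. By (\ref{eqnSums}) and (\ref{eqnFirst}),
\[
|x^0|\ge v,\qquad\sum_{j:\,v_j>0}\lambda_j(v_j/x_j^0)^2\le m/n .
\]
Define $a_l=(E|x^0|)_l/h_l$ for $l\le m$ and $a_l=1$ for $l>m$. Then
$a_l\ge1$. For $l\le m$, the number $a_l$ is the convex combination of
the ratios $|x_j^0|/v_j$ with coefficients $e_{lj}v_j/h_l$. Jensen's
inequality therefore gives
\begin{equation}\label{eqnRoom}
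\sum_la_l^{-2}\le m/n+n .
\end{equation}

\emph{Step 2: adding noise.}
Define $\delta_l>0$ by $\delta_l^{-2}=a_l^{-2}+16\beta\omega_l$. From
(\ref{eqnFirst}) and (\ref{eqnRoom}),
\[
\sum_l\delta_l^{-2}\le m/n+n+16\beta^2\le(5\alpha)^2 .
\]
Take $\zeta$ as in Lemma~\ref{lemmaNoise}, with $\Lambda=5\alpha$, and
put $z=z^0+\zeta$. We have
\[
\Ex\sum_{f\in\mathcal F}\frac{(f^{\T}\zeta)^2}{(f^{\T}z^0)^2}
\le\sum_l\delta_l^2\omega_l^2\le\frac1{16}.
\]
So, with probability at least $3/4$,
\begin{equation}\label{eqnKeep}
|f^{\T}z|\ge|f^{\T}z^0|/2\qquad\hbox{for all }f\in\mathcal F.
\end{equation}
Consider a nonzero $B_j$. If $s(B_j)^2\ge1152\log(4n)\,\theta(B_j)^2$,
then $\|B_jz\|_1\ge s(B_j)/(60\alpha)$ except with probability at most
$1/(4n)$. Fix an outcome for which (\ref{eqnKeep}) and all of these
inequalities hold. For the remaining nonzero $B_j$, applying
(\ref{eqnFirst}) and (\ref{eqnKeep}) to the norming vector gives
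\[
\|B_jz\|_1\ge\frac{\theta(B_j)}{2\beta}\ge\frac{s(B_j)}{68\alpha}.
\]

\emph{Step 3: a singular perturbation.}
Let $y=Bz$. By (\ref{eqnSums}) and (\ref{eqnTest}), we have shown that
$|x|\ge|x^0|/2$ and $(E^{\T}|d|)_j\ge h_{m+j}/68$ for every $j$. In
particular $\cE|y|\ge h/68$, so $y\ne0$. Since
$|z_l|\le1+\delta_l\le2a_l$, we also have
\[
h_l|z_l|\le4(E|x|)_l\quad(l\le m),\qquad
h_{m+j}|z_{m+j}|\le136\,(E^{\T}|d|)_j\quad(j\le n).
\]
Thus $|Gy|\le136\,\cE|y|$, and Lemma~\ref{lemmaOP} completes the proof.
\end{proof}

\section{Examples and Lower Bounds}\label{secEx}

In this section $E=|A|$, and $\mathbf 1$ is a vector of ones. From
\[
|G^{-1}|\,\cE=\begin{bmatrix}|X|^{\T}E^{\T}&|Q|E\\
|H|E^{\T}&|X|E\end{bmatrix}
\]
and the monotonicity of the spectral radius, we get
\begin{equation}\label{eqnLower}
\kappa\ge\rho(|X|E),\qquad\kappa^2\ge\rho(|H|E^{\T}|Q|E).
\end{equation}

\paragraph{Example 1.}
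The factor $n$ already occurs for square matrices \cite{Rump99a}, and we
use the familiar cyclic example. For $n\ge2$, define $A_0$ by
\[
A_0x=(x_1-x_2,\ \dots,\ x_{n-1}-x_n,\ x_n+x_1)^{\T},
\]
and let $A_0=1$ for $n=1$. Obtain $A$ by appending $m-n$ zero rows, and
take $W=I_m$. Every nonzero term in the expansion of $\det A_0$ is
positive and stays so under relative perturbations smaller than $1$.
Hence $\sigma=1$. For $n\ge2$, every entry of $A_0^{-1}$ is $\pm1/2$.
Thus $|X|E=\mathbf 1\mathbf 1^{\T}$ for all $n$, and $\sigma\kappa\ge n$.

\paragraph{Example 2.}
For $p\ge1$, let $N$ be the largest power of $2$ not exceeding $p$. Let
$U$ be the normalized Sylvester--Hadamard matrix of order $N$, which is
symmetric and orthogonal with entries $\pm N^{-1/2}$. The matrix
$K_p=2I_p+\diag(U,0)$ satisfies
\[
I_p\preceq K_p\preceq3I_p,\qquad s(K_p)\ge N^{3/2}\ge(p/2)^{3/2}.
\]
Suppose that $M=m-n\ge1$, and let $J$ be the $M\times n$ matrix of ones.
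Define $A$ and the positive definite matrix $W$ by
\[
A=\begin{bmatrix}I_n\\J\end{bmatrix},\qquad
\left\|\begin{bmatrix}y_1\\y_2\end{bmatrix}\right\|_W^2
=y_1^{\T}K_n^{-1}y_1+\frac1{Mn}(y_2-Jy_1)^{\T}K_M(y_2-Jy_1).
\]
Then $H=K_n$, $X=[I_n\ \ 0]$, and the trailing $M\times M$ block of $Q$
is $K_M/(Mn)$. By (\ref{eqnLower}),
\[
\kappa^2\ge\frac{\rho(|K_n|J^{\T}|K_M|J)}{Mn}
=\frac{s(K_n)\,s(K_M)}{Mn}\ge\frac{\sqrt{Mn}}8 .
\]
On the other hand, if $|\Delta|\le\epsilon|A|$, then
\[
\|\Delta x\|_W^2\le\epsilon^2\|x\|_2^2
+\frac3{Mn}\,M(2\epsilon\|x\|_1)^2
\le13\epsilon^2\|x\|_2^2\le39\epsilon^2\|Ax\|_W^2 .
\]
For $\epsilon\le1/16$, this gives $\|\Delta x\|_W\le0.4\,\|Ax\|_W$. So,
for any two such perturbations and $x\ne0$,
\[
x^{\T}(A+\Delta_2)^{\T}W(A+\Delta_1)x\ge(1-0.8-0.16)\|Ax\|_W^2>0 .
\]
Therefore $\sigma\ge1/16$ and $\sigma\kappa\ge((m-n)n)^{1/4}/46$.

\begin{corollary}
The bounds (\ref{eqnMain1}) and (\ref{eqnMain2}) hold for all
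$m\ge n\ge1$. They remain valid if the suprema are restricted to $E=|A|$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems~\ref{thmDiag} and~\ref{thmGen}.
The lower bounds follow from the two examples, since
\[
n+(mn)^{1/4}\le2n+((m-n)n)^{1/4}
\le48\max\left\{n,\ ((m-n)n)^{1/4}/46\right\}.
\]
\end{proof}

\paragraph{Example 3.}
Finally, we show that the independence of $\Delta_1$ and $\Delta_2$
cannot be dropped. This is an instance of the phenomenon found in
\cite{Rump99b}. Take
\[
W=I_3,\qquad A=\begin{bmatrix}1&1\\1&1\\t&0\end{bmatrix},\qquad t>0.
\]
The last two rows remain independent under all relative perturbations
smaller than $1$. Thus the radius for $\Delta_1=\Delta_2$ equals $1$.
However, $H_{11}=t^{-2}$ and $Q$ is the orthogonal projector onto the
span of $(1,-1,0)^{\T}$, so $(E^{\T}|Q|E)_{11}=2$. By (\ref{eqnLower}),
$\kappa\ge\sqrt2/t$, which is unbounded as $t\to0$.

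\section*{Conclusion}

For independent componentwise perturbations of the two data blocks, we
have determined how far the hypothesis $\epsilon<1/\kappa$ can be relaxed
in the worst case. The factor has order $n$ for diagonal weights, so an
ill-conditioned augmented system is close to a singular one however many
observations it contains. For general weights the factor has order
$n+(mn)^{1/4}$, up to a power of $\log(2n)$. We do not know whether the
logarithms can be removed. The absolute constants in our upper bounds are
large and have not been optimized, so the bound $m+n$ remains preferable
when $m$ is close to $n$.

\end{document}
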